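# A Short Proof of the Wavelet Quantile Density Rates for Biased Data, with Their Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the $L^p$ risk bound $(\log n/n)^{ps/(2s+1)}$, $2\le p<\infty$, for Shirazi's hard thresholding estimator of a quantile density from biased data. The distribution has support $[0,1]$, and the biasing function is bounded away from zero and infinity. The bound was announced for all Besov balls of $B^s_{\nu,\pi}$ with $s\nu>1$, but is false in that generality. We prove it under two explicit conditions on the indices and show that it fails whenever either is violated. The linear estimator attains its announced rate exactly when $\nu\ge p$ and $s\ge1/2$.

**Keywords:** Adaptivity, Biased data, Quantile density estimation, Wavelets.

**Mathematics Subject Classification (2010):** Primary 62G07; secondary 62G20.

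## 1. Introduction

Let $X$ have support $[0,1]$, density $f$ and distribution function $F$. Write its quantile function as $Q(t)=F^{-1}(t)=\int_0^tq$. The quantile density $q$ will be continuous, so differentiating $Q(F(x))=x$ gives

$$q(F(x))\,dF(x)=dx. \tag{1.1}$$

We wish to estimate $q$ from independent observations $Y_1,\dots,Y_n$ with density $g=wf/\mu$, where $w$ is known and $\mu=\int wf$ is not.

For direct observations, kernel estimators of $q$ were studied by Parzen (1979), Jones (1992) and Soni et al. (2012), wavelet estimators by Chesneau et al. (2016), and local polynomial estimators by Jacobsen and Neumeyer (2026). Shirazi (2022) carried the wavelet estimators over to biased data. His argument, the only one we know for this problem, follows Chesneau et al. (2016). It takes a moment inequality and a concentration inequality for the empirical coefficients from Kerkyacharian and Picard (2004, pp. 1093–1098), and then splits the risk into many terms. Those inequalities are invoked only for resolutions up to about $\sqrt n$, although the estimator goes up to $n/(\log n)^2$.

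In this paper we compare the empirical coefficients with those of the random function

$$\tilde q=q\circ F\circ\hat Q,$$

where $\hat Q$ is the empirical quantile function. By (1.1), this comparison involves only the empirical mass of intervals. Bernstein's inequality and one integration by parts then control all coefficients at once, up to resolution $n/\log n$. The difference $\tilde q-q$ is estimated directly in $L^p$, and the thresholding step is deterministic. No result of the three papers just mentioned is used, and $f$ need not be bounded.

Several ingredients are classical. Lemma 4.1 is a weighted form of the oscillation bound for the empirical process (Stute, 1982). The analysis of thresholding on a single good event goes back to Donoho et al. (1995) and Delyon and Juditsky (1996). Our centring is related to Cai and Brown (1999), who treat a random uniform regression design as if it were equispaced. Lemma 4.4 is a standard approximation bound, and its boundary case uses the pointwise device of Hedberg (1972).

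Section 2 defines the estimators. Section 3 states the results and explains how the original statements must be corrected. Section 4 lists the auxiliary results, and Section 5 contains the proofs.

## 2. Notations and estimators

We use the orthonormal wavelets on $[0,1]$ of Cohen et al. (1993), written $\phi_{ij},\psi_{ij}$ for $i\ge\tau$ and $0\le j<2^i$. They are of class $C^r$ for an integer $r>s$, and the $\psi_{ij}$ have at least $r$ vanishing moments. Away from the endpoints, $\psi_{ij}(t)=2^{i/2}\psi(2^it-j)$. We need two standard properties; see also Meyer (1992).

- **W.1:** Each $\chi_{ij}\in\{\phi_{ij},\psi_{ij}\}$ vanishes where $|t-j2^{-i}|>C2^{-i}$, and $\|\chi_{ij}\|_\infty+2^{-i}\|\chi_{ij}'\|_\infty\le C2^{i/2}$.
- **W.2:** For $1<p<\infty$, the basis $\{\phi_{\tau j}\}\cup\{\psi_{ij}\}$ is unconditional in $L^p$. That is, multiplying the coefficients of a function by numbers in $[-1,1]$ increases its norm by at most a fixed factor.

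By W.1 the supports at one level have bounded overlap. Hence, for $1\le p\le\infty$,

$$\Big\|\sum_j|a_j\chi_{ij}|\Big\|_p+2^{-i}\Big\|\sum_ja_j\chi'_{ij}\Big\|_p\le C2^{i(1/2-1/p)}\|a\|_{\ell^p}. \tag{2.1}$$

Let $\alpha_{ij}=\int q\phi_{ij}$ and $\beta_{ij}=\int q\psi_{ij}$. For $1\le\nu,\pi\le\infty$ and $s>1/\nu$, put $\sigma=s+1/2-1/\nu$. The class $F^s_{\nu,\pi}(M)$ consists of the quantile densities with

$$\|q\|_B:=\|\alpha_{\tau\cdot}\|_{\ell^\nu}+\Big\|\big(2^{i\sigma}\|\beta_{i\cdot}\|_{\ell^\nu}\big)_{i\ge\tau}\Big\|_{\ell^\pi}\le M.$$

Throughout, $2\le p<\infty$ and

$$\lambda=\sqrt{\frac{\log n}{n}},\qquad \gamma=\frac{2s}{2s+1},\qquad s'=s-\Big(\frac1\nu-\frac1p\Big)_+>0 .$$

Write $q=\sum_{i\ge\tau-1}q_i$, where $q_{\tau-1}=\sum_j\alpha_{\tau j}\phi_{\tau j}$ and $q_i=\sum_j\beta_{ij}\psi_{ij}$ for $i\geq\tau$. By (2.1) and Hölder's inequality,

$$\|q_i\|_p+2^{-i}\|q_i'\|_p\le C2^{-is'},\qquad \|q_i\|_\infty\le C2^{-i(s-1/\nu)}. \tag{2.2}$$

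So the series converges uniformly, and $0\le q\le D$ for a constant $D\ge1$ depending only on the class.

Define

$$\hat\mu=\Big(\frac1n\sum_{k=1}^n\frac1{w(Y_k)}\Big)^{-1},\qquad \hat F(x)=\frac{\hat\mu}n\sum_{k=1}^n\frac{\mathbf 1(Y_k\le x)}{w(Y_k)},$$

$$\hat\alpha_{ij}=\int_0^1\phi_{ij}(\hat F(x))\,dx,\qquad \hat\beta_{ij}=\int_0^1\psi_{ij}(\hat F(x))\,dx.$$

These are formulas (2.4) and (2.5) of Shirazi (2022), with misprints corrected. They rest on the identity $\beta_{ij}=\int_0^1\psi_{ij}(F(x))\,dx$, which presupposes that the support of $X$ is $[0,1]$.

**Linear wavelet estimator.**

$$\hat q_L=\sum_j\hat\alpha_{i_0j}\phi_{i_0j}.$$

**Hard thresholding wavelet estimator.**

$$\hat q_H=\sum_j\hat\alpha_{i_0j}\phi_{i_0j}+\sum_{i=i_0}^R\sum_j\hat\beta_{ij}\mathbf 1(|\hat\beta_{ij}|>\kappa\lambda)\psi_{ij}.$$

## 3. Asymptotic results

### 3.1 Assumptions

Shirazi (2022) makes two assumptions.

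- **A.1:** $0<\omega_1\le w\le\omega_2<\infty$ on $[0,1]$.
- **A.2:** $f$ is bounded.

Our upper bounds do not use A.2, and our counterexamples satisfy it. The range of validity of the thresholding rate is given by two conditions on the indices.

- **A.3:** $s'\ge 2s/(2s+1)$.
- **A.4:** Either $\nu(2s+1)>p$, or $\nu(2s+1)=p$ and $\pi\le\nu$.

Condition A.4 describes the familiar dense zone of Donoho et al. (1996), and is automatic for $p=2$. Condition A.3 reflects the fact that quantile levels can be located only to within $n^{-1/2}$. It implies $s\ge1/2$. For $\nu\ge p$, the two conditions together reduce to $s\ge1/2$.

### 3.2 Main results

We take $n$ large. The positive constants $c,C$ do not depend on $n,i,j$. In the upper bounds they are also uniform over $q\in F^s_{\nu,\pi}(M)$.

**Theorem 3.1.** *Assume A.1, $s>1/\nu$, $\nu\ge p$ and $s\ge1/2$. If $2^{i_0}\simeq n^{1/(2s+1)}$, then*

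$$\sup_{q\in F^s_{\nu,\pi}(M)}E\|\hat q_L-q\|_p^p\le Cn^{-ps/(2s+1)}.$$

The next statement is the main theorem.

**Theorem 3.2.** *Assume A.1, A.3, A.4 and $s>1/\nu$. Let*

$$\tau\le i_0\le R,\qquad 2^{i_0}=O(n^{1/(2s+1)}),\qquad \sqrt{n/\log n}\le2^R\le n/\log n.$$

*There is $\kappa_0$, depending only on $p$, $\omega_2/\omega_1$, $D$ and the basis, such that for each fixed $\kappa\ge\kappa_0$,*

$$\sup_{q\in F^s_{\nu,\pi}(M)}E\|\hat q_H-q\|_p^p\le C\Big(\frac{\log n}n\Big)^{ps/(2s+1)}.$$

This covers the original cutoff $2^R\simeq n/(\log n)^2$. It also covers both coarse levels that appear in Shirazi (2022): the fixed level $i_0=\tau$, which gives the adaptive estimator, and $2^{i_0}\simeq n^{1/(2s+1)}$.

The original Theorem 3.2 is printed with exponent $-ps/(2s+1)$, so that its right side diverges. Its proof shows that the bound above is the intended one. The literal inequality also follows from our argument, for all indices (Remark 5.1).

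The original theorems do not contain our restrictions on the indices. None of them can be relaxed, even if $C$ is allowed to depend on $q$.

**Theorem 3.3.** *Assume A.1, $s>1/\nu$ and $M>\|1\|_B$. In each of the following cases there is a fixed $q\in F^s_{\nu,\pi}(M)$, with $1/2\le q\le3/2$, such that*

$$\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{ps/(2s+1)}E\|\hat q-q\|_p^p=\infty:$$

*(i) A.3 fails, and $\hat q$ is any sequence of estimators;*

*(ii) A.4 fails, and $\hat q=\hat q_H$ is tuned as in Theorem 3.2;*

*(iii) $\nu<p$, and $\hat q=\hat q_L$ is tuned as in Theorem 3.1.*

For example, no estimator attains the announced rate when $p=2$, $s=1/4$ and $\nu=\pi=\infty$.

## 4. Auxiliary results

In this section A.1 holds and $q\in F^s_{\nu,\pi}(M)$. Put

$$K=\frac{\omega_2}{\omega_1},\quad \delta=\|\hat F-F\|_\infty,\quad \hat Q(t)=\min\{x:\hat F(x)\ge t\}\ \ (0<t\le1),\quad T=F\circ\hat Q.$$

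Let $\tilde\alpha_{ij},\tilde\beta_{ij}$ be the coefficients of $\tilde q=q\circ T$.

Both $\mu$ and $\hat\mu$ lie in $[\omega_1,\omega_2]$. Thus $g\le Kf$, and almost surely every jump of $\hat F$ is at most $K/n$. The map $\hat Q$ sends Lebesgue measure to $d\hat F$. Since $\hat F(x-)\le t\le\hat F(x)$ at $x=\hat Q(t)$,

$$0\le\hat F(\hat Q(t))-t\le K/n,\qquad |T(t)-t|\le\delta. \tag{4.1}$$

For $u=1$ or $u=q\circ F$, let

$$m(I)=\int_Iu\,dF,\qquad \hat m(I)=\int_Iu\,d\hat F.$$

In both cases $m$ is a probability measure without atoms. In the second case $m(I)$ is the length $|I|$, by (1.1).

**Lemma 4.1.** *There is an event $\Omega$ with $P(\Omega^c)\le4n^{-2p}$ on which, for both choices of $u$ and all intervals $I\subset[0,1]$,*

$$|\hat m(I)-m(I)|\le C\lambda\big(\sqrt{m(I)}+\lambda\big).$$

*In particular, $\delta\le C\lambda$ on $\Omega$, and $E\delta^p\le C\lambda^p$.*

**Proposition 4.2.** *There is $C_0$, depending only on $p,K,D$ and the basis, such that on $\Omega$, for all $j$ and all $i$ with $2^i\le n/\log n$,*

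$$|\hat\alpha_{ij}-\tilde\alpha_{ij}|\le C_0\lambda,\qquad|\hat\beta_{ij}-\tilde\beta_{ij}|\le C_0\lambda.$$

**Proposition 4.3.** *With $\rho=\min(s',\gamma)$, we have $E\|\tilde q-q\|_p^p\le C(E\delta^p)^\rho$.*

**Lemma 4.4.** *Let $S=\sum_{i\ge\tau}\sum_j\min(|\beta_{ij}|,\lambda)|\psi_{ij}|$. Under A.4, $\|S\|_p\le C\lambda^\gamma$.*

## 5. Proof

For the adaptive estimator, Theorem 3.2 needs only the four auxiliary results, and the proof of Theorem 3.1 may be skipped.

**Proof of Lemma 4.1.** The variables $\xi_k=\mu u(Y_k)\mathbf 1_I(Y_k)/w(Y_k)$ are independent, lie in $[0,KD]$ and have mean $m(I)$. Put $Z(I)=n^{-1}\sum_k\xi_k-m(I)$. Bernstein's inequality gives

$$P\Big(|Z(I)|>\sqrt{2KD\,m(I)z/n}+KDz/n\Big)\le2e^{-z}.$$

For each $u$, partition $[0,1]$ into $n$ intervals of $m$-mass $1/n$. Apply the inequality with $z=(2p+2)\log n$ to the at most $n^2$ unions of consecutive cells, and let $\Omega$ be the event that none of these deviations occurs.

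Every interval lies between two such unions, the inner one possibly empty, whose masses differ by at most $2/n$. By monotonicity, $|Z(I)|\le C\lambda(\sqrt{m(I)}+\lambda)$ on $\Omega$ for every interval $I$.

Finally, $Z_0=\mu/\hat\mu-1$ is the value of $Z([0,1])$ for $u=1$, so $|Z_0|\le C\lambda$ on $\Omega$. The lemma follows from

$$\hat m(I)-m(I)=\frac{\hat\mu}\mu\big(Z(I)-Z_0\,m(I)\big). \tag{5.1}$$

□

**Proof of Proposition 4.2.** Take $u=q\circ F$ and $h=2^{-i}$. Let $\chi$ be $\phi_{ij}$ or $\psi_{ij}$, supported in $[a,b]\subset[0,1]$ with $b-a\le Ch$. The difference to be bounded is $\int\chi\,d\Delta$, where $\Delta$ is the signed measure

$$\Delta(A)=|I_A|-\int_A\tilde q,\qquad I_A=\{x\in[0,1]:\hat F(x)\in A\}.$$

If $A$ is an interval, then so is $I_A$. A change of variables and (4.1) give

$$\hat m(I_A)=\int_0^1\tilde q(t)\mathbf 1_A\big(\hat F(\hat Q(t))\big)\,dt,\qquad\Big|\hat m(I_A)-\int_A\tilde q\Big|\le\frac{2KD}n. \tag{5.2}$$

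Integration by parts gives

$$\int\chi\,d\Delta=\chi(a)\Delta([a,b])+\int_a^b\chi'(t)\Delta((t,b])\,dt.$$

Hence, by W.1 and (5.2),

$$\Big|\int\chi\,d\Delta\Big|\le Ch^{-1/2}\Big(\sup_A\big|\hat m(I_A)-|I_A|\big|+\frac1n\Big), \tag{5.3}$$

where $A$ runs over the subintervals of $[a,b]$.

Now work on $\Omega$, with $h\ge\lambda^2$. By (5.2), $\hat m(I_A)\le Ch$. Lemma 4.1 gives $|I_A|\le Ch+C\sqrt{h|I_A|}$, so $|I_A|\le Ch$. By the same lemma, the bracket in (5.3) is at most $C\lambda\sqrt h$. □

**Proof of Proposition 4.3.** We bound $q_i\circ T-q_i$ in two ways. First,

$$E\|q_i\circ T\|_p^p=E\int|q_i\circ F|^p\,d\hat F\le K\,E|q_i(F(Y_1))|^p\le K^2\|q_i\|_p^p.$$

Second, extend $q_i'$ by zero outside $[0,1]$. By (4.1), $|q_i(T(t))-q_i(t)|\le\int_{-\delta}^\delta|q_i'(t+y)|\,dy$, so

$$\|q_i\circ T-q_i\|_p\le2\delta\|q_i'\|_p.$$

Put $d=(E\delta^p)^{1/p}$. Minkowski's inequality, (2.2) and $0<\rho<1$ give

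$$\big(E\|\tilde q-q\|_p^p\big)^{1/p}\le C\sum_i2^{-i\rho}\min(1,2^id)\le Cd^\rho.\qquad\square$$

**Proof of Lemma 4.4.** If $\nu>p$, Hölder's inequality lets us replace $\nu$ by $p$. So assume $\nu\le p$, and put

$$\varepsilon=\frac{\nu(2s+1)-p}2,\qquad x_i=2^i\lambda^{2/(2s+1)}.$$

Let $S_i$ be level $i$ of $S$. Since $\min(|\beta|,\lambda)^p\le\min(\lambda^p,\lambda^{p-\nu}|\beta|^\nu)$, inequality (2.1) gives

$$\|S_i\|_p^p\le C\min\big(\lambda^p2^{ip/2},\ \lambda^{p-\nu}2^{-i\varepsilon}\big)=C\lambda^{p\gamma}\min\big(x_i^{p/2},x_i^{-\varepsilon}\big).$$

If $\varepsilon>0$, take $p$th roots and sum the two geometric series.

If $\varepsilon=0$ and $\pi\le\nu$, let $G=\sup_i2^{is}\sum_j|\beta_{ij}\psi_{ij}|$. By (2.1), $\int G^\nu\le C\sum_i2^{i\sigma\nu}\|\beta_{i\cdot}\|_{\ell^\nu}^\nu\le C$. Summing the geometric series pointwise gives

$$S\le C\sum_i\min\big(\lambda2^{i/2},\ 2^{-is}G\big)\le C\lambda^\gamma G^{1/(2s+1)}.$$

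The claim follows because $p/(2s+1)=\nu$. □

**Proof of Theorem 3.1.** Put $L=\sum_j(\hat\alpha_{i_0j}-\tilde\alpha_{i_0j})\phi_{i_0j}$. We first show, using only A.1 and $q\le D$, that

$$E\|L\|_p^p\le C(2^{i_0}/n)^{p/2}\qquad\text{if }2^{i_0}=O(\sqrt n). \tag{5.4}$$

Let $J$ be a fixed interval, $v\ge\max(\int_JdF,1/n)$ and $l\ge2$. Let $N_J$ be the number of observations in $J$. Symmetrize $Z(I)$ with independent random signs. Given the data, the signed sum over a subinterval $I\subset J$ is a difference of two partial sums of $N_J$ bounded, independent, centred terms. The inequalities of Doob and Khintchine therefore give

$$E\sup_{I\subset J}|Z(I)|^l\le C_ln^{-l}EN_J^{l/2}\le C_l(v/n)^{l/2}.$$

The last step holds because $N_J$ is binomial with mean at most $Knv$, and $nv\ge1$. The case $J=[0,1]$ gives $E|Z_0|^l\le C_ln^{-l/2}$. Since $m(J)\le\sqrt{Dv}$, identity (5.1) shows that $W(J)=\sup_{I\subset J}|\hat m(I)-m(I)|$ satisfies

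$$EW(J)^l\le C_l(v/n)^{l/2},\qquad\text{and in particular}\quad E\delta^l\le C_ln^{-l/2}. \tag{5.5}$$

Take $u=q\circ F$, $\chi=\phi_{i_0j}$ and $h=2^{-i_0}\ge cn^{-1/2}$ in (5.3). For integers $z\ge1$, the interval $J_z=\{x:a-zh\le F(x)\le b+zh\}$ has $F$-mass at most $Czh$. Every $I_A$ lies in $J_N$, where $N=1+\lfloor\delta/h\rfloor$. By (5.5), each moment of $N$ is bounded uniformly in $n$. The Cauchy–Schwarz inequality now gives

$$\begin{aligned}E|\hat\alpha_{i_0j}-\tilde\alpha_{i_0j}|^p&\le Ch^{-p/2}\sum_{z\ge1}\big(E(W(J_z)+1/n)^{2p}\big)^{1/2}P(N=z)^{1/2}\\&\le Cn^{-p/2}\sum_{z\ge1}z^{p/2}P(N=z)^{1/2}\le Cn^{-p/2}.\end{aligned}$$

With (2.1), this proves (5.4).

Next,

$$\hat q_L-q=L+\sum_j(\tilde\alpha_{i_0j}-\alpha_{i_0j})\phi_{i_0j}-\sum_{i\ge i_0}q_i.$$

The middle term is a partial sum of the wavelet series of $\tilde q-q$, so by W.2 its norm is at most $C\|\tilde q-q\|_p$. Under the hypotheses of the theorem, $s'=s\ge\gamma$ and $2^{i_0}=O(\sqrt n)$. By (5.4), Proposition 4.3, (5.5) and (2.2),

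$$E\|\hat q_L-q\|_p^p\le C\big((2^{i_0}/n)^{p/2}+n^{-p\gamma/2}+2^{-i_0sp}\big)\le Cn^{-ps/(2s+1)}.\qquad\square$$

**Proof of Theorem 3.2.** Take $\kappa_0=2C_0$, write $\beta^*_{ij}=\hat\beta_{ij}\mathbf 1(|\hat\beta_{ij}|>\kappa\lambda)$, and work on $\Omega$. By Proposition 4.2:

- a retained coefficient satisfies $|\beta^*_{ij}-\tilde\beta_{ij}|\le\kappa\lambda/2\le|\tilde\beta_{ij}|$;
- a discarded coefficient satisfies $|\beta^*_{ij}-\tilde\beta_{ij}|=|\tilde\beta_{ij}|\le3\kappa\lambda/2$.

In both cases $|\beta^*_{ij}-\tilde\beta_{ij}|\le C\min(|\tilde\beta_{ij}|,\lambda)$, and hence

$$|\beta^*_{ij}-\beta_{ij}|\le C\min(|\beta_{ij}|,\lambda)+C|\tilde\beta_{ij}-\beta_{ij}|.$$

Split each $\beta^*_{ij}-\beta_{ij}$ into two parts bounded by these two terms. The wavelet sum of the first parts is pointwise at most $CS$. By W.2, the sum of the second parts has norm at most $C\|\tilde q-q\|_p$, and so does $\sum_j(\tilde\alpha_{i_0j}-\alpha_{i_0j})\phi_{i_0j}$. The levels above $R$ are bounded by (2.2). Thus, on $\Omega$,

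$$\|\hat q_H-q\|_p\le\|L\|_p+C\|S\|_p+C\|\tilde q-q\|_p+C2^{-Rs'}, \tag{5.6}$$

where $L=\sum_j(\hat\alpha_{i_0j}-\tilde\alpha_{i_0j})\phi_{i_0j}$.

Each of the last three terms has $p$th moment at most $C\lambda^{p\gamma}$. For $S$ this is Lemma 4.4. For $\tilde q-q$ it follows from Proposition 4.3, Lemma 4.1 and A.3. For the last term it follows from $2^{-R}\le\lambda$ and A.3.

If $i_0=\tau$, Proposition 4.2 gives $\|L\|_p\le C\lambda$ on $\Omega$. For the other permitted $i_0$, (5.4) applies because A.3 implies $s\ge1/2$, and it gives $E\|L\|_p^p\le Cn^{-p\gamma/2}$.

Finally, every empirical coefficient at level $i$ is at most $C2^{i/2}$ in absolute value. So $\|\hat q_H-q\|_\infty\le C2^R\le Cn$ always, and $\Omega^c$ contributes at most $Cn^{-p}$ to the risk. As $\lambda^{p\gamma}=(\log n/n)^{ps/(2s+1)}$, the theorem is proved. □

**Remark 5.1.** Inequality (5.6) and the bound on $\Omega^c$ use neither A.3 nor A.4. For all $s>1/\nu$ we have $\|S\|_p\le C\sum_i\min(\lambda2^{i/2},2^{-is'})\to0$, and $\|L\|_p\le C\lambda2^{i_0/2}\to0$ on $\Omega$. Together with Proposition 4.3, this shows that the risk of $\hat q_H$ tends to zero uniformly on every class $F^s_{\nu,\pi}(M)$. This implies the original inequality with its printed sign.

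**Proof of Theorem 3.3.** Interpolation between $p=2$ (Bessel's inequality) and $p=\infty$ (W.1) gives

$$\|v\|_p^p\ge c\sum_{i,j}2^{i(p/2-1)}\Big|\int v\psi_{ij}\Big|^p. \tag{5.7}$$

*Reduction to examples depending on $n$.* Let $\mathcal K_0$ consist of the functions $1+v$, where $v$ is a finite combination of the $\psi_{ij}$ with $\|v\|_B<\eta$. Let $\mathcal K$ be its closure in $\|\cdot\|_B$. For small $\eta$, every $q\in\mathcal K$ has integral one, satisfies $1/2\le q\le3/2$, and belongs to $F^s_{\nu,\pi}(M)$.

The wavelet coefficients of $v\in C^r$ are at most $C\|v\|_{C^r}2^{-i(r+1/2)}$. So $\|v\|_B\le C\|v\|_{C^r}$, and $\mathcal K$ contains every $q\in C^r$ with $\int q=1$ and $\|q-1\|_B<\eta$.

Write $\mathcal R_n(q)=\lambda^{-p\gamma}E_q\|\hat q-q\|_p^p$. Convergence in $\mathcal K$ implies uniform convergence of $q$, $F$, $f=1/(q\circ F)$ and $g$. By Fatou's lemma, $\mathcal R_n$ is lower semicontinuous on $\mathcal K$.

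If the conclusion were false, the closed sets $\{q:\sup_{n\ge k}\mathcal R_n(q)\le k\}$ would cover $\mathcal K$. By Baire's theorem, one of them would contain a neighbourhood in $\mathcal K$ of some $q_*\in\mathcal K_0$. It therefore suffices to find, for each $q_*\in\mathcal K_0$, a sequence tending to $q_*$ in $\mathcal K$ along which $\mathcal R_n\to\infty$.

*Case (i).* Here $s'<\gamma<1$. Choose $h=2^{-i}\simeq n^{-1/2}$. Let $J$ be a set of even indices $j$ for which $\psi_{ij}$ is supported in $[1/3,2/3]$. Take $\#J=1$ if $\nu\le p$, and $\#J\simeq2^i$ otherwise. Put

$$v=(\log n)^{-1}2^{-i\sigma}(\#J)^{-1/\nu}\sum_{j\in J}\psi_{ij}.$$

The translate $v(\cdot-h)$ has the same coefficients at odd indices. Both functions have Besov norm $1/\log n$, and (5.7) gives $\|v-v(\cdot-h)\|_p\ge ch^{s'}/\log n$.

Fix a smooth function $\zeta$, compactly supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For large $n$, $\theta(t)=t-h\zeta(t)$ is a diffeomorphism of $[0,1]$. Define

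$$q^{(0)}=q_*+v,\qquad q^{(1)}=(q^{(0)}\circ\theta)\theta'=(q_*\circ\theta)\theta'+v(\cdot-h).$$

The function $(q_*\circ\theta)\theta'$ tends to $q_*$ in $C^r$, and equals $q_*+O(h)$ uniformly. So both $q^{(0)}$ and $q^{(1)}$ tend to $q_*$ in $\mathcal K$, and

$$\|q^{(1)}-q^{(0)}\|_p\ge cn^{-s'/2}/\log n.$$

Since $Q^{(1)}=Q^{(0)}\circ\theta$, we have $F^{(0)}=\theta\circ F^{(1)}$. Hence $f^{(0)}/f^{(1)}=1+O(h)$, and then $g^{(0)}/g^{(1)}=1+O(h)$, uniformly. It follows that $\int\sqrt{g^{(0)}g^{(1)}}\ge1-C/n$.

By Le Cam's inequality, the minimum of the two joint densities of the sample has integral at least $\frac12(1-C/n)^{2n}\ge c$. Every value of $\hat q$ is at distance at least $\frac12\|q^{(1)}-q^{(0)}\|_p$ from one of the two functions. So one of the two risks is at least $cn^{-ps'/2}(\log n)^{-p}$. Since $s'<\gamma$, its ratio to $\lambda^{p\gamma}$ tends to infinity.

*Case (ii).* By (i) we may assume A.3. Use $\varepsilon$ and $x_i$ from the proof of Lemma 4.4. Failure of A.4 means that $\varepsilon<0$, or that $\varepsilon=0$ and $\pi>\nu$. In particular $\nu<p$, so $s>s'\ge\gamma$ and $s>1/2$. We can therefore choose $a,b$ close to $1/(2s+1)$ with

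$$\frac1{2s+1}<a<b,\qquad 3b-a<1,\qquad b\sigma<\frac12.$$

Let $\Lambda=\{i:n^a\le2^i\le n^b\}$ and $\ell=\#\Lambda\simeq\log n$. For large $n$ these levels lie between $i_0$ and $R$, and $q_*$ has no coefficients there. Fix $e>\nu/\pi$, with $e<1$ if $\varepsilon=0$, and put

$$N_i=\big\lfloor\ell^{-e}(2^{i\sigma}\lambda)^{-\nu}\big\rfloor,\qquad i\in\Lambda.$$

The conditions $b\sigma<1/2$ and $a>1/(2s+1)$ give $1\le N_i\le2^i$. Define

$$q=q_*+\frac{\kappa\lambda}4\sum_{i\in\Lambda}\sum_{j<N_i}\psi_{ij}.$$

Then $\|q-q_*\|_B\le C\ell^{1/\pi-e/\nu}\to0$ and $\|q'\|_\infty\le C(1+\lambda n^{3b/2})$. On $\Omega$, uniformly for $i\in\Lambda$,

$$|\tilde\beta_{ij}-\beta_{ij}|\le\|\psi_{ij}\|_1\,\delta\,\|q'\|_\infty\le C\lambda n^{-a/2}(1+\lambda n^{3b/2})=o(\lambda).$$

By Proposition 4.2, $|\hat\beta_{ij}|\le3\kappa\lambda/4+o(\lambda)$, so all coefficients at these levels are discarded. Inequality (5.7) gives

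$$\mathcal R_n(q)\ge c\lambda^{-p\gamma}\sum_{i\in\Lambda}2^{i(p/2-1)}N_i\lambda^p\ge c\,\ell^{-e}\sum_{i\in\Lambda}x_i^{-\varepsilon}.$$

If $\varepsilon<0$, the right side grows at least like a positive power of $n$. If $\varepsilon=0$, it equals $c\ell^{1-e}$, which tends to infinity.

*Case (iii).* Take $q=q_*+(\log n)^{-1}2^{-i_0\sigma}\psi_{i_00}$. The estimator $\hat q_L$ is orthogonal to $\psi_{i_00}$, so (5.7) gives

$$\|\hat q_L-q\|_p\ge cn^{-s'/(2s+1)}/\log n.$$

Since $\nu<p$ implies $s'<s$, we again have $\mathcal R_n(q)\to\infty$. □

## References

Cai, T. T. and Brown, L. D. (1999). Wavelet estimation for samples with random uniform design. *Statistics and Probability Letters*, **42**, 313–321.

Chesneau, C., Dewan, I. and Doosti, H. (2016). Nonparametric estimation of a quantile density function by wavelet methods. *Computational Statistics and Data Analysis*, **94**, 161–174.

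Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, **1**, 54–81.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Applied and Computational Harmonic Analysis*, **3**, 215–228.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *Journal of the Royal Statistical Society, Series B*, **57**, 301–369.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Annals of Statistics*, **24**, 508–539.

Hedberg, L. I. (1972). On certain convolution inequalities. *Proceedings of the American Mathematical Society*, **36**, 505–510.

Jacobsen, N. and Neumeyer, N. (2026). Local polynomial estimation of quantile density functions. arXiv:2607.16016.

Jones, M. C. (1992). Estimating densities, quantiles, quantile densities and density quantiles. *Annals of the Institute of Statistical Mathematics*, **44**, 721–727.

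Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli*, **10**, 1053–1105.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press, Cambridge.

Parzen, E. (1979). Nonparametric statistical data modeling. *Journal of the American Statistical Association*, **74**, 105–121.

Shirazi, E. (2022). Nonparametric wavelet quantile density estimation based on the biased data. *Journal of Data Science and Modeling*, **1**(1), 143–158.

Soni, P., Dewan, I. and Jain, K. (2012). Nonparametric estimation of quantile density function. *Computational Statistics and Data Analysis*, **56**, 3876–3886.

Stute, W. (1982). The oscillation behavior of empirical processes. *Annals of Probability*, **10**, 86–107.
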